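# A short proof of exponential convergence for dynamic event-triggered distributed optimization under metric subregularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Chen, Fan and Cheng stated that a continuous-time primal-dual algorithm with dynamic event-triggered communication converges exponentially when its vector field is metrically subregular on the optimal set. We give a short, self-contained proof for convex differentiable costs that have a common-variable minimizer, a connected undirected graph, and any trajectory defined for all time. The triggering variables are used only through their sign, and the Lyapunov function is bounded by convexity instead of smoothness. No Lipschitz condition is needed, and the exponent obtained is strictly larger than the published one. The published bound vanishes at its initial time and cannot hold there in general. We recover it for all sufficiently large times.

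**Keywords:** Distributed optimization, Event-triggered communication, Metric subregularity, Exponential convergence

## 1 Introduction

Primal-dual gradient flows allow a network of agents to minimize a sum of private costs using only messages between neighbours. They converge exponentially under strong convexity [5], and considerable effort has gone into weakening that hypothesis. The alternatives include the restricted secant inequality [4] and structural error bounds [6]. Closest to our setting, Liang, Wang and Yin [2] obtained exponential convergence when the primal-dual gradient map is metrically subregular.

Event triggering replaces continuous communication by occasional broadcasts. Exponentially decaying thresholds were used for consensus in [7], and triggers with an internal dynamic variable were introduced in [8]. Static and dynamic triggers for distributed optimization are studied in [3] and [9]. Yu, Chen, Fan and Cheng [1] equipped the flow of [2] with a dynamic trigger. Their Theorem 1 asserts convergence to the optimal set with exponent $\min\{\alpha,b/2\}$, where

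$$\alpha=\frac{3}{k_0^2(2l_0+13\sigma_0)}.$$

Here $k_0$ is the subregularity constant, $l_0$ is a Lipschitz constant of the gradient, $\sigma_0$ is the largest Laplacian eigenvalue, and $b$ is the slowest decay rate of the thresholds.

The argument in [1] places the triggering variables in the Lyapunov function with two adjustable weights, and requires them to decay fast enough. It bounds that function using $l_0$, derives an exponentially growing a priori estimate, substitutes this into a second estimate, and finishes with a Laplace transform and a comparison lemma. We show that all these steps can be dropped. Under the assumptions in the abstract, our contributions are the following.

1) We prove the theorem from one differential inequality that contains no triggering variable. Monotonicity keeps the trajectory bounded, so the growing estimate is unnecessary. The same inequality shows that the trajectory enters the region of subregularity and stays there.

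2) We bound the Lyapunov function by the residual of the optimality conditions, using only the tangent inequality for convex functions. This removes $l_0$ from the hypotheses, the proof and the rate.

3) We obtain convergence to a single optimal point with every exponent below $\min\{\rho,b\}$, where $\rho=1/(2k_0(1+\sigma_0k_0))$. This is strictly larger than $\min\{\alpha,b/2\}$.

Several ingredients are not ours. Adding a squared distance to the augmented Lagrangian is the method of [1] and, to our knowledge, goes back to [2]. Our Lyapunov function is that of [1] with different weights and without the triggering terms. The use of convexity to turn an error bound into a gradient inequality is familiar in minimization [10]. Viewing the sampling error as a decaying input follows [7], and the cluster-point argument is the usual quasi-Fejér one [11, 12]. The simplification comes from combining these ideas.

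Sect. 2 fixes notation and Sect. 3 describes the problem and the algorithm. Sect. 4 contains the proof, Sect. 5 gives two examples, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean, $\otimes$ is the Kronecker product, and $\operatorname{col}$ stacks vectors. The distance from $z$ to a set $S$ is $d(z,S)$. We use two textbook facts.

- A differentiable convex function on $\mathbb R^m$ is continuously differentiable [13, Corollary 25.5.1].
- If $S$ is nonempty, closed and convex, with projection $P_S$, then $d^2(\cdot,S)$ is continuously differentiable with gradient $2(z-P_Sz)$ [14, Theorem 1.5.5].

### 2.2 Metric subregularity

**Definition 1** A map $H:\mathbb R^m\to\mathbb R^m$ is *$\kappa$-metrically subregular* at a zero $z^*$ if $d(z,H^{-1}(0))\le\kappa\|H(z)\|$ for all $z$ near $z^*$.

### 2.3 Graph theory

Let $\mathcal G$ be a weighted undirected graph on $N\ge2$ nodes with Laplacian $L=[l_{ij}]$. Put $\bar L=L\otimes I_n$, and let $\sigma_0$ be its largest eigenvalue. The matrix $\bar L$ is symmetric and positive semidefinite, so $\|\bar Lu\|^2\le\sigma_0\langle u,\bar Lu\rangle$. If $\mathcal G$ is connected, then $\sigma_0>0$ and $\ker\bar L$ consists of the vectors whose $N$ blocks are equal.

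## 3 Problem formulation and algorithm

### 3.1 Problem formulation

For $\psi_i:\mathbb R^n\to\mathbb R$ and $x=\operatorname{col}\{x_i\}_{i=1}^N$, consider

$$\min_x\ \psi(x):=\sum_{i=1}^N\psi_i(x_i)\quad\text{subject to}\quad x_1=\dots=x_N. \tag{1}$$

**Assumption 1** Each $\psi_i$ is convex and differentiable, and the solution set $X^*$ of (1) is nonempty.

**Assumption 2** $\mathcal G$ is undirected and connected.

Let $\psi^*$ be the optimal value. For $z=(x,q)$ define

$$\begin{aligned}\Phi(z)&=\psi(x)-\psi^*+\tfrac12\langle x,\bar Lx\rangle+\langle q,\bar Lx\rangle,\\ H(z)&=(\nabla_x\Phi,\,-\nabla_q\Phi)=(\nabla\psi(x)+\bar Lx+\bar Lq,\ -\bar Lx),\end{aligned} \tag{2}$$

and let $\mathcal Z^*=H^{-1}(0)$ be the primal-dual optimal set. The next lemma records the usual optimality conditions.

**Lemma 1** *Under Assumptions 1 and 2, $\mathcal Z^*$ is nonempty. If $(x^*,q^*)\in\mathcal Z^*$, then $\Phi(x^*,q)=0\le\Phi(x,q^*)$ for all $x,q$, and $\mathcal Z^*=X^*\times(q^*+\ker\bar L)$.*

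*Proof* At a solution of (1), $\nabla\psi$ is orthogonal to $\ker\bar L$, so it lies in the range of $\bar L$. Hence $\mathcal Z^*\neq\emptyset$.

Let $(x^*,q^*)\in\mathcal Z^*$. Then $\bar Lx^*=0$, and $x^*$ minimizes the convex function $\Phi(\cdot,q^*)$. On $\ker\bar L$ we have $\Phi(\cdot,q)=\psi-\psi^*$ for every $q$. Thus $x^*\in X^*$, the minimum is $0$, and every point of $X^*$ attains it. Consequently $\nabla\psi=-\bar Lq^*$ on $X^*$, which gives the product formula. $\square$

In particular, $\mathcal Z^*$ is closed and convex. Write $[z]^*$ for the projection onto it, and put

$$\delta(z)=d(z,\mathcal Z^*),\qquad h(z)=\|H(z)\|.$$

**Assumption 3** $H$ is $k_0$-metrically subregular at each point of $\mathcal Z^*$. That is, on some open set $\mathcal D\supset\mathcal Z^*$,

$$\delta(z)\le k_0\,h(z). \tag{3}$$

*Remark 1* These are the assumptions of [1] without the Lipschitz condition on the gradients. Solvability is implicit there. The map in (3) is written $H(\mathbf z,\hat{\mathbf z})$ in [1], but it is used as the map (2); see [1, Eq. (26)].

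### 3.2 The algorithm

Let $\hat x_i,\hat q_i$ be the values last broadcast by agent $i$, with a first broadcast at time $0$. The errors are $e_i^x=\hat x_i-x_i$ and $e_i^q=\hat q_i-q_i$. Fix positive parameters $a_i,b_i,c_i,d_i,\beta,\theta$; positivity of $\theta$ is also needed in [1], whose constants involve $1/\theta$. The algorithm is

$$\dot x_i=-\nabla\psi_i(x_i)-\sum_jl_{ij}(\hat x_j+\hat q_j),\qquad \dot q_i=\sum_jl_{ij}\hat x_j, \tag{4}$$

$$\dot\eta_i=-\beta\eta_i+\|e_i^x\|,\qquad\eta_i(0)\ge0. \tag{5}$$

Agent $i$ broadcasts, resetting both errors to zero, at the last moment up to which the following inequalities hold:

$$\eta_i+\theta\|e_i^x\|\le a_ie^{-b_it},\qquad\eta_i+\theta\|e_i^q\|\le c_ie^{-d_it}. \tag{6}$$

A *trajectory* is a locally absolutely continuous solution of (4) and (5) on $[0,\infty)$ that respects (6). Differential relations are understood almost everywhere. As in [1], the convergence theorem concerns such solutions. Proposition 1 gives conditions for their existence. Put

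$$a=\max_i\{a_i,c_i\},\qquad b=\min_i\{b_i,d_i\},\qquad W=\sqrt{5N}\,\sigma_0a/\theta.$$

**Lemma 2** *Every trajectory satisfies*

$$\dot z=-H(z)+w(t),\qquad\|w(t)\|\le We^{-bt}. \tag{7}$$

*Proof* By (5), $e^{\beta t}\eta_i$ is nondecreasing, so $\eta_i\ge0$. By (6), the stacked errors $e^x,e^q$ therefore have norm at most $\sqrt N\,ae^{-bt}/\theta$. By (4), $w=(-\bar L(e^x+e^q),\ \bar Le^x)$, and the bound follows. $\square$

The convergence proof uses nothing else about the trigger.

## 4 Main results

Define the continuously differentiable function

$$V(z)=\Phi(z)+\sigma_0\,\delta(z)^2. \tag{8}$$

**Lemma 3** *Under Assumptions 1 and 2, for all $z=(x,q)$ and all $z^*\in\mathcal Z^*$,*

$$\sigma_0\langle z-z^*,H(z)\rangle\ge\|\bar Lx\|^2, \tag{9}$$

$$\langle\nabla V,H\rangle\ge h^2,\qquad\|\nabla V\|\le h+2\sigma_0\delta, \tag{10}$$

$$\tfrac12\sigma_0\delta^2\le V\le h\delta+\sigma_0\delta^2. \tag{11}$$

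*Proof* Write $z-z^*=(u,v)$, so that $\bar Lx=\bar Lu$. Subtracting $H(z^*)=0$ and using the monotonicity of $\nabla\psi$,

$$\langle z-z^*,H(z)\rangle=\langle u,\nabla\psi(x)-\nabla\psi(x^*)\rangle+\langle u,\bar Lu\rangle\ge\|\bar Lu\|^2/\sigma_0.$$

This is (9). Now take $z^*=[z]^*$, so that $\nabla V=\nabla\Phi+2\sigma_0(z-z^*)$. By (2),

$$\|\nabla\Phi\|=h,\qquad\langle\nabla\Phi,H\rangle=h^2-2\|\bar Lx\|^2.$$

Together with (9), this gives (10).

Finally, Lemma 1 and the convexity of $\Phi(\cdot,q)$ give

$$\begin{aligned}\Phi(x,q)&=\Phi(x,q)-\Phi(x^*,q)\le\langle\nabla_x\Phi(x,q),u\rangle\le h\delta,\\ \Phi(x,q)&\ge\Phi(x,q)-\Phi(x,q^*)=\langle v,\bar Lu\rangle\ge-\tfrac12\sigma_0\delta^2.\end{aligned}$$

Adding $\sigma_0\delta^2$ proves (11). $\square$

**Theorem 1** *Under Assumptions 1–3, every trajectory $z(t)$ converges to a point $z_\infty\in\mathcal Z^*$. Choose $T_0\ge0$ with $z(t)\in\mathcal D$ for all $t\ge T_0$, and let*

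$$\rho=\frac1{2k_0(1+\sigma_0k_0)},\qquad0<r<\min\{\rho,b\},\qquad C_r=\frac{(1+2\sigma_0k_0)^2W^2}{4(1-r/\rho)}.$$

*Then, for all $t\ge T_0$,*

$$\|z(t)-[z(t)]^*\|\le\sqrt{\frac2{\sigma_0}\Big(V(z(T_0))+\frac{C_r}{2(b-r)}\Big)}\;e^{-r(t-T_0)}. \tag{12}$$

*Moreover, $\|z(t)-z_\infty\|=O(e^{-rt})$.*

*Proof* Let $z^*\in\mathcal Z^*$. By (7) and (9), $\frac{d}{dt}\|z-z^*\|\le\|w\|$. Hence

$$\|z(t)-z^*\|\le\|z(s)-z^*\|+We^{-bs}/b\qquad(t\ge s\ge0), \tag{13}$$

and the trajectory is bounded. By (7) and (10), along the trajectory,

$$\dot V\le-h^2+(h+2\sigma_0\delta)\,We^{-bt}. \tag{14}$$

The last term is integrable because $h$ and $\delta$ are bounded. Since $V\ge0$, it follows that $\int_0^\infty h^2\,dt<\infty$. Thus there are times $s_m\to\infty$ with $H(z(s_m))\to0$ and $z(s_m)\to z_\infty$, and continuity gives $z_\infty\in\mathcal Z^*$. Applying (13) with $z^*=z_\infty$ and $s=s_m$ shows that $z(t)\to z_\infty$. In particular, $T_0$ exists.

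For $t\ge T_0$ we have $\delta\le k_0h$, so (11) gives $2\rho V\le h^2$. By (14) and Young's inequality,

$$\dot V\le-h^2+(1+2\sigma_0k_0)\,h\,We^{-bt}\le-\frac r\rho h^2+C_re^{-2bt}\le-2rV+C_re^{-2bt}.$$

Multiplying by $e^{2r(t-T_0)}$ and integrating,

$$e^{2r(t-T_0)}V(z(t))\le V(z(T_0))+\frac{C_r}{2(b-r)}.$$

The lower bound in (11) now yields (12).

Finally, take $z^*=[z(s)]^*$ in (13) and let $t\to\infty$. The triangle inequality gives $\|z(s)-z_\infty\|\le2\delta(z(s))+We^{-bs}/b$, which proves the last claim. $\square$

We now compare this with [1, Theorem 1]. After its constants are collected into one factor $K>0$, the estimate stated there reads

$$\|z(t)-[z(t)]^*\|\le K\,\frac{e^{-\alpha(t-T_0)}-e^{-b(t-T_0)/2}}{b/2-\alpha}. \tag{15}$$

We read the symbol $\eta_0$ in its exponent as $l_0$, in agreement with [1, Eqs. (27)–(29)]. The proof and Remark 4 of [1] arrive only at half of these exponents. We recover the stronger version (15).

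**Corollary 1** *Under Assumptions 1–3, for every trajectory and every $l_0\ge0$,*

$$\|z(t)-[z(t)]^*\|=o\big(e^{-\min\{\alpha,b/2\}t}\big).$$

*Hence $\|z(t)-[z(t)]^*\|\le C(e^{-\alpha t}+e^{-bt/2})$ for some $C$ and all $t\ge0$. If $\alpha\ne b/2$, so that (15) is defined, then for any $K>0$ and any $T_0$ it holds for all sufficiently large $t$.*

*Proof* Take $(x^*,q^*)\in\mathcal Z^*$ and a unit vector $v$ with $\bar Lv=\sigma_0v$. For small $s>0$, the point $(x^*,q^*+sv)$ lies in $\mathcal D$. At this point $h=\sigma_0s$, and $\delta=s$ by Lemma 1. So (3) forces $\sigma_0k_0\ge1$, and

$$\rho\ge\frac1{4\sigma_0k_0^2}>\frac3{13\sigma_0k_0^2}\ge\alpha.$$

We may therefore apply Theorem 1 with $r>\min\{\alpha,b/2\}$. This gives the first claim, and the second follows by continuity. The third holds because the right side of (15) is asymptotic to a positive multiple of $e^{-\min\{\alpha,b/2\}t}$. $\square$

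*Remark 2* The right side of (15) is zero at $t=T_0$, because the contribution of the initial value is missing. Example 1 shows that (15) cannot hold on all of $[T_0,\infty)$ in general. Estimate (12) includes that contribution.

*Remark 3* Theorem 1 uses only (7). It therefore also covers continuous communication, as in [2], and the static trigger obtained by replacing $\eta_i$ with $0$ in (6).

The existence of trajectories is a separate matter, whose proof is omitted in [1, Remark 5]. Some condition on the parameters is necessary. If $\eta_i(0)>0$ and $\beta<b_i$, then $\eta_i(t)\ge\eta_i(0)e^{-\beta t}$ eventually violates (6), whatever is broadcast. The following condition is sufficient. It is not used in Theorem 1.

**Proposition 1** *Under Assumptions 1 and 2, suppose that $d_i\le b_i<\beta$ and $\eta_i(0)<a_i\le c_i$ for all $i$. Then from every initial state there is a trajectory with finitely many broadcasts in each bounded time interval.*

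*Proof* Between broadcasts, (4) and (5) have continuous right-hand sides, so local solutions exist by Peano's theorem. As long as (6) holds, $\xi_i=e^{b_it}\eta_i$ satisfies

$$\theta\dot\xi_i\le a_i-\big(1+\theta(\beta-b_i)\big)\xi_i.$$

Hence

$$\xi_i\le\max\Big\{\eta_i(0),\ \frac{a_i}{1+\theta(\beta-b_i)}\Big\}=:a_i-\varepsilon_i,\qquad\varepsilon_i>0.$$

Since $c_ie^{-d_it}\ge a_ie^{-b_it}$, both inequalities in (6) are strict just after a broadcast. A new broadcast at time $t$ requires one of the errors to have norm at least $\varepsilon_ie^{-b_it}/\theta$.

The derivations of (7) and (13) are valid on any interval of existence starting at $0$. They bound $z$ and give $\|\dot z\|\le M$, with $M>0$ independent of that interval. Consecutive broadcasts of agent $i$ in $[0,T]$ are thus at least $\varepsilon_ie^{-b_iT}/(\theta M)$ apart. Neither blow-up nor accumulation of broadcasts can occur in finite time, so the solution extends to $[0,\infty)$. $\square$

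## 5 Examples

In both examples $n=1$, the graph is connected, and the parameters satisfy the conditions of Proposition 1.

**Example 1** (The bound at its initial time) Let $\psi_i(y)=y^2/2$ for all $i$. Then $X^*=\{0\}$, and Assumption 3 holds globally because $H$ is linear. Summing (4) over $i$ shows that $S=\sum_ix_i$ satisfies $\dot S=-S$. If $S(0)\ne0$, then

$$\delta(z(t))\ge|S(0)|e^{-t}/\sqrt N>0\qquad\text{for all }t.$$

So (15) fails at $t=T_0$ for every choice of $T_0$.

**Example 2** (A gradient that is not Lipschitz) Let $\psi_1(y)=\frac23|y|^{3/2}$ and $\psi_i=0$ for $i\ge2$. Then $\mathcal Z^*=\{0\}\times\ker L$. Adding the entries of the first block of $H$ gives

$$\|\nabla\psi(x)\|=|x_1|^{1/2}\le\sqrt N\,h.$$

Also $\|Lx\|\le h$, and hence $\|Lq\|\le(2+\sqrt N)h$. On $\mathcal D=\{|x_1|<1\}$ we have $|x_1|\le\sqrt N\,h$.

The expression $|x_1|+\|Lx\|$ is a norm on $\mathbb R^N$, and $d(q,\ker L)$ is at most a constant times $\|Lq\|$. Therefore (3) holds on $\mathcal D$ for some $k_0$. Theorem 1 gives exponential convergence, although no finite $l_0$ exists near the optimum.

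## 6 Conclusion

For convex differentiable costs and a metrically subregular primal-dual map, exponential convergence of the algorithm of [1] follows from the pointwise estimates of Lemma 3 and the single differential inequality (14). The argument applies to every trajectory defined for all time. It needs no Lipschitz constant and no Lyapunov terms for the trigger, and it gives a strictly larger exponent than the one originally stated.
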